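# THE SLOPE AND THE AREA OF THE VALLEYS OF A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizers defining the $\mathcal U$-Lagrangian of a finite convex function form a possibly multivalued "valley", which depends on a subgradient and on the scalar product. We prove that, for almost every subgradient, the valley is, up to a set of zero area, the graph of a Sobolev map whose area element is locally square integrable. For almost every scalar product and subgradient, the exponent 2 improves to every exponent below 3. Both thresholds are sharp. Almost every valley has $\mathcal U$ as its measure-theoretic tangent space if $\dim\mathcal U=1$, or if a $\mathcal U$-Hessian exists for one relative interior subgradient; in general this can fail. Finally, we show that polytopes maximize, among convex bodies, the mean of every nondecreasing convex function of the area element of the shadow boundaries.

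## 1. Introduction

Lemaréchal, Oustry and Sagastizábal [9] study a finite convex function $f$ near a kink $\bar p$ through the splitting $\mathbb R^n=\mathcal U\oplus\mathcal V$, where $\mathcal V$ is parallel to the affine hull of $\partial f(\bar p)$ and $\mathcal U=\mathcal V^\perp$. To a subgradient $g$ they attach the $\mathcal U$-Lagrangian and its set of minimizers:

$$L(u,g):=\inf_{v\in\mathcal V}\{f(\bar p+u+v)-\langle g,v\rangle\},\qquad W(u,g):=\operatorname*{Argmin}_{v\in\mathcal V}\{f(\bar p+u+v)-\langle g,v\rangle\}.\tag{1.1}$$

The set $M_g:=\{\bar p+u+w: u\in\mathcal U,\ w\in W(u,g)\}$ is their *valley*. They call it a "thick surface", and prove that $W(u,g)=o(\|u\|)$ when $g\in\operatorname{ri}\partial f(\bar p)$ [9, Corollary 3.5]. We ask whether it is a surface in the sense of calculus: does it have a slope, an area and a tangent space?

For a prescribed $g$, it need not. If $f(u,v)=u^2+\max\{|v|,u^2\}$ and $\bar p=0$, then $W(u,0)=[-u^2,u^2]$. However, (1.1) involves two choices: the subgradient, and the scalar product, which affects $\mathcal V$ but not $\mathcal U$. We determine what is gained from each.

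- For every $f$ and almost every $g$, the valley is a Sobolev graph with locally square integrable area element (§3.1). Its tangent space at $\bar p$ is $\mathcal U$ if $\dim\mathcal U=1$ or if a mild growth condition holds (§3.2).
- If the scalar product is also chosen outside a null set, all powers below 3 of the area element are locally integrable (§4.1).
- Neither threshold can be raised, and the growth condition cannot be omitted when $\dim\mathcal U\ge2$ (§5).

Smooth valleys are known to exist under structural hypotheses, such as those of [9, §4], fast tracks [12] or partial smoothness [10]; see also [2], [11]. Under strong convexity in $v$, the minimizer is differentiable almost everywhere [16]. We make none of these assumptions.

Geometrically, $M_g$ is the projection of a shadow boundary of the epigraph of $f$. Single-valuedness of almost every shadow boundary goes back to [3]; see [8], [15] for directions confined to a subspace. Finiteness of the area, a question of McMullen, was proved by Steenaerts [18] for illumination along lines and by Jottrand [7] in general. A particular shadow boundary of a smooth body can fail to have any prescribed Hölder exponent [6]. In §4.2 we go from finite area to sharp bounds for convex functions of the area element, in every codimension.

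Our tool, set up in §2, is the proximal parametrization of the graph of $\partial f$ [13]. Alberti and Ambrosio [1] used it to bound the minors of the derivative of a monotone map, and our inequality (3.1) is of that type. The quantity $a$ in (2.4) also appears in the theory of flag measures [5]. The additional ingredient here is a formula for the tangent plane of the valley.

Throughout, after a translation and the subtraction of an affine function,

$$f:\mathbb R^n\to\mathbb R\ \text{ is convex},\qquad \bar p=0,\qquad f(0)=0,\qquad 0\in G:=\operatorname{ri}\partial f(0).\tag{1.2}$$

Thus $G$ is open in $\mathcal V$. We assume that $m:=\dim\mathcal U$ and $k:=\dim\mathcal V$ are positive. We write $P_S$ for the orthogonal projection onto $S$, $|\cdot|$ for the Lebesgue measure of a set, and $\mathcal H^m$ for Hausdorff measure. The letter $c$ denotes positive constants. The area and coarea formulas for Lipschitz maps are those of [4, §3.2].

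## 2. Valleys and proximal points

### 2.1. The parametrization

To treat all scalar products at once, we keep the given one and let $V$ be any complement of $\mathcal U$. Put $U:=V^\perp$. Since $P_V$ maps $\mathcal V$ bijectively onto $V$, the set $G_V:=P_VG$ is open in $V$. For $g\in G_V$, define $L$, $W$ and $M_g$ as above, with $U,V$ in place of $\mathcal U,\mathcal V$.

If $g=P_V\bar g$ with $\bar g\in G$, then $M_g$ consists of the points $x$ minimizing $f-\langle\bar g,\cdot\rangle$ on $x+V$. It is therefore the valley of [9] for any scalar product making $V$ orthogonal to $\mathcal U$. Describing it over $U$ rather than $\mathcal U$ is a linear change of variables, which does not affect the integrability properties below.

If $G_V$ contains the closed ball of center $g$ and radius $\eta$, the subgradient inequalities at 0 give

$$f(u+v)-\langle g,v\rangle\ge\eta\|v\|-c\|u\|,\tag{2.1}$$

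and the last term is absent when $V=\mathcal V$. Hence $W$ is nonempty and locally bounded on $U\times G_V$.

Let $p(z)$ be the proximal point of $z$, and let $q(z):=z-p(z)$ be the gradient of the Moreau-Yosida regularization of $f$. The map $z\mapsto(p(z),q(z))$ is a Lipschitz bijection onto the graph of $\partial f$. Almost everywhere, $X:=Dp$ and $Y:=Dq$ exist and satisfy

$$X=X^T\succeq0,\qquad Y=Y^T\succeq0,\qquad X+Y=I.\tag{2.2}$$

Define

$$\Phi(z):=(P_Up(z),P_Vq(z))\in U\times V.$$

The fibre $\Phi^{-1}(u,g)$ consists of the points $(u+v)+(\xi+g)$, with $v\in V$ and $\xi\in U$, such that

$$f(u+v)+f^*(\xi+g)\le\langle\xi,u\rangle+\langle g,v\rangle.\tag{2.3}$$

This is a convex condition on $(v,\xi)$. It says that $v\in W(u,g)$ and $\xi\in\partial_uL(u,g)$. Thus, over $U\times G_V$, the fibres of $\Phi$ are nonempty and convex, and compact sets have compact preimages.

### 2.2. The tangent plane

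Let $X,Y$ satisfy (2.2) on an $n$-dimensional Euclidean space, let $V$ be any $k$-dimensional subspace, and put $U=V^\perp$. Choose orthonormal bases $e_1,\dots,e_m$ of $U$ and $e_{m+1},\dots,e_n$ of $V$. Determinants are taken in this basis.

Let $d_1,\dots,d_n$ be orthonormal eigenvectors of $X$, with eigenvalues $x_i$. For $I\subset\{1,\dots,n\}$ with $m$ elements, put $d_I:=\bigwedge_{i\in I}d_i$, and define

$$\mathbf u:=e_1\wedge\dots\wedge e_m=\sum_Iu_Id_I,\qquad \lambda_I:=\prod_{i\in I}x_i\prod_{i\notin I}(1-x_i),\qquad \omega:=\sum_I\lambda_Iu_Id_I.$$

The numbers $\lambda_I$ do not depend on $V$. They are nonnegative and their sum is at most 1. Finally, set

$$a:=\langle\omega,\mathbf u\rangle=\sum_I\lambda_Iu_I^2,\qquad b:=\|\omega\|,\qquad j:=\|Ye_{m+1}\wedge\dots\wedge Ye_n\|.\tag{2.4}$$

**Lemma 2.1.** *With this notation:*

(i) *For all vectors $\ell_1,\dots,\ell_m$,*
$$\det(X\ell_1,\dots,X\ell_m,Ye_{m+1},\dots,Ye_n)=\langle\ell_1\wedge\dots\wedge\ell_m,\omega\rangle.$$

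(ii) *If $j=0$, then $\omega=0$. If $j>0$, then $\omega$ is a simple $m$-vector, and the restrictions of $X$ and $P_UX$ to $T:=\ker P_VY$ have Jacobians $b/j$ and $a/j$.*

(iii) *We have $b^2\le a$. In particular, $a=0$ implies $b=0$.*

*Proof.* (i) It suffices to take for the $\ell$'s the vectors $d_i$, $i\in I$. Then $X$ contributes the factor $\prod_{i\in I}x_i$. On the quotient by their span, $Y$ has determinant $\prod_{i\notin I}(1-x_i)$. The left-hand side is therefore $\lambda_Iu_I$.

(ii) The case $j=0$ follows from (i). Otherwise $T=(YV)^\perp$ has dimension $m$. For a suitably oriented orthonormal basis $t_1,\dots,t_m$ of $T$, the determinant in (i) equals
$$j\,\langle X\ell_1\wedge\dots\wedge X\ell_m,\ t_1\wedge\dots\wedge t_m\rangle.$$
Since $X$ is symmetric, $\omega=j\,Xt_1\wedge\dots\wedge Xt_m$, and the assertions follow.

(iii) Use $\lambda_I^2\le\lambda_I$. □

Below, an expression $a\,\psi(b/a)$ is understood to be 0 where $a=0$.

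## 3. A fixed scalar product

### 3.1. Slope and area

Lemma 2.1(iii) both bounds the slope of the valley and excludes vertical pieces.

**Theorem 3.1.** *Assume (1.2), and let $V$ be a complement of $\mathcal U$, for instance $\mathcal V$. For almost every $g\in G_V$:*

(i) *$W(u,g)=\{w_g(u)\}$ for almost every $u$, and $w_g\in W^{1,2}_{\rm loc}(U;V)$;*

(ii) *with $J:=\det(I+Dw_g^TDw_g)^{1/2}$, every Borel set $A\subset U$ satisfies*
$$\mathcal H^m\big(M_g\cap(A+V)\big)=\int_AJ\,du.$$

*Moreover, for every Borel set $E\subset U\times G_V$,*

$$\iint_EJ^2\,du\,dg\le|\Phi^{-1}(E)|.\tag{3.1}$$

*In particular, for almost every $g$, all minors of $Dw_g$ are locally square integrable.*

*Proof.* By Lemma 2.1(i), $\det D\Phi=a$. The area formula shows that almost every fibre of $\Phi$ over $U\times G_V$ is finite. Being convex, it is a single point $z(u,g)$. Then $W(u,g)$ is the single point $w(u,g):=P_Vp(z(u,g))$, and

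$$\int_{\Phi^{-1}(E)}h\,a\,dz=\iint_Eh(z(u,g))\,du\,dg\tag{3.2}$$

for Borel functions $h\ge0$. In particular, for almost every $(u,g)$, (2.2) holds and $a>0$ at $z(u,g)$.

*The weak derivative.* Fix $l\le m<i$. For a Lipschitz function $\zeta$, let $\Delta[\zeta]$ be the Jacobian determinant of $\Phi$ with its $l$-th component replaced by $\zeta$. The operator $\Delta$ obeys the product rule, and $\int\Delta[\zeta]\,dz=0$ when $\zeta$ has compact support. Take $\zeta=\langle p,e_i\rangle\,(\varphi\circ\Phi)$ with $\varphi\in C_c^\infty(U\times G_V)$. This gives

$$\int\langle p,e_i\rangle\,(\partial_l\varphi\circ\Phi)\,a\,dz=-\int(\varphi\circ\Phi)\,\omega_{il}\,dz,\qquad \omega_{il}:=\Delta[\langle p,e_i\rangle].$$

By Lemma 2.1(i), $\omega_{il}$ is the component of $\omega$ along the $m$-vector obtained from $\mathbf u$ by replacing $e_l$ with $e_i$. By Lemma 2.1(iii), it vanishes where $a=0$. We may therefore apply (3.2) to both sides, and obtain
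$$\partial_l\langle w,e_i\rangle=(\omega_{il}/a)(z(u,g))$$
in the sense of distributions.

Where $a>0$, the $m$-vector $\omega/a$ is simple and has $\mathbf u$-component 1. It thus equals $\bigwedge_{l\le m}(e_l+Be_l)$, where $B:U\to V$ has entries $\omega_{il}/a$. Consequently $B=D_uw$ and $J=b/a$. By (3.2),

$$\iint_E\psi(J)\,du\,dg=\int_{\Phi^{-1}(E)}a\,\psi(b/a)\,dz\tag{3.3}$$

for Borel functions $\psi\ge0$. Taking $\psi(s)=s^2$ and using $b^2\le a$ proves (3.1). Assertion (i) follows by Fubini's theorem.

*The area.* Let $N_g:=\{z:P_Vq(z)=g\}$, so that $M_g=p(N_g)$. The coarea factor of $P_Vq$ is $j$. Hence, for almost every $g$, the set $N_g$ is countably $\mathcal H^m$-rectifiable and has locally finite measure. Moreover, at $\mathcal H^m$-almost every point of $N_g$, (2.2) holds, $j>0$, and the tangent space is $\ker P_VY$.

By Lemma 2.1(ii), the maps $p$ and $P_Up$ have Jacobians $b/j$ and $a/j$ on $N_g$. Their fibres in $N_g$ are convex, so their multiplicities are 1 almost everywhere on their images, as before. Put $N:=N_g\cap(P_Up)^{-1}(A)$. Since $b=0$ wherever $a=0$, two applications of the area formula give

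$$\mathcal H^m\big(M_g\cap(A+V)\big)=\int_N\frac bj\,d\mathcal H^m=\int_{N\cap\{a>0\}}\frac ba\,\frac aj\,d\mathcal H^m=\int_AJ\,du.\qquad\square$$

*Remark 3.2.* Suppose $m=1$. The part of $M_g$ over a compact interval $A$ is connected, so its diameter is at most its length $\int_AJ$. If (ii) holds and $J\in L^\alpha_{\rm loc}$ with $\alpha>1$, then $W(\cdot,g)$ is therefore single-valued everywhere and locally Hölder of exponent $1-1/\alpha$. Theorem 3.1 gives the exponent $1/2$ for almost every $g$. □

### 3.2. The tangent space

In this subsection $V=\mathcal V$. We say that $\mathcal U$ is the *tangent space* of $M_g$ at 0 if the restrictions of $\mathcal H^m$ to $r^{-1}M_g$ converge weakly to its restriction to $\mathcal U$ as $r\downarrow0$. Let $B_r$ be the closed ball of radius $r$ about 0 in $\mathcal U$, and put

$$\varepsilon(r):=\frac1r\max_{B_{2r}}f,\qquad \mathcal E(r,g):=\frac1{|B_r|}\int_{B_r}(J^2-1)\,du.$$

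By the definition of $\mathcal U$, $\varepsilon(r)\to0$.

**Theorem 3.3.** *Assume (1.2).*

(i) *For each compact $D\subset G$ there is $c$ such that $\int_D\mathcal E(r,g)\,dg\le c\,\varepsilon(r)^2$ whenever $\varepsilon(r)\le1$.*

(ii) *Suppose that $m=1$, or that $\sum_{i\ge1}\varepsilon(2^{-i})^2<\infty$. Then, for almost every $g\in G$, $\mathcal E(r,g)\to0$ and $\mathcal U$ is the tangent space of $M_g$ at 0.*

(iii) *The series in (ii) converges if $L(u,g)=O(\|u\|^2)$ for one $g\in G$, in particular if $f$ has a $\mathcal U$-Hessian for one $g\in G$.*

*Proof.* By (2.1), there is $\eta>0$ such that

$$\eta\|w\|\le L(u,g)\le f(u)\qquad\text{for }g\in D,\ w\in W(u,g).\tag{3.4}$$

(i) Write $\varepsilon=\varepsilon(r)$. If $\varepsilon=0$, then $w_g=0$ on $B_r$. Otherwise, consider
$$\tilde f(u+v):=\frac{f(ru+r\varepsilon v)}{r\varepsilon}.$$
It has the same subdifferential at 0 as $f$, and $D\tilde w_g(u)=\varepsilon^{-1}Dw_g(ru)$. Expanding the determinant in minors gives $J^2-1\le\varepsilon^2\tilde J^2$ at corresponding points.

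By (3.4), $0\le\tilde L\le1$ on $B_2\times D$. Hence, over $B_1\times D$, the vectors in (2.3) for $\tilde f$ satisfy $\|\xi\|\le1$ and $\|v\|\le1/\eta$. The volume of $\tilde\Phi^{-1}(B_1\times D)$ is thus bounded independently of $r$, and (3.1) gives the claim.

(ii) Suppose first that the series converges. By (i), $\sum_i\mathcal E(2^{-i},g)<\infty$ for almost every $g$, and therefore $\mathcal E(r,g)\to0$.

Suppose now that $m=1$, and put $\Lambda(t,g):=e^{-t}L(e^t,g)$. Let the subscript $g$ denote differentiation along one fixed coordinate of $\mathcal V$. Since $L$ is convex in $u$, concave in $g$ and zero at $u=0$,
$$\Lambda_t\ge0,\qquad\Lambda_t+\Lambda_{tt}\ge0,\qquad\Lambda_{gg}\le0.$$
By (3.4) and convexity, $\Lambda$, $\Lambda_t$ and $\Lambda_g$ are bounded for $t\le2$ and $g$ in a compact subset of $G$. Mollification preserves these properties, and for smooth $\Lambda$,

$$\begin{aligned}\Lambda_{tg}^2&\le\Lambda_{tg}^2-(\Lambda_t+\Lambda_{tt})\Lambda_{gg}\\&=\tfrac12(\Lambda_t^2)_{gg}-(\Lambda_t\Lambda_g)_g+\big[\tfrac12(\Lambda_g^2)_t+\tfrac12\Lambda_g^2-(\Lambda_t\Lambda_g)_g\big]_t.\end{aligned}$$

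Integrate against $\chi_1(t)\chi_2(g)$. Here $\chi_2$ is a cutoff in $G$ equal to 1 on $D$, and $\chi_1$ equals 1 on $[-T,0]$, with transitions of fixed shape on two unit intervals. After integration by parts, the bracket contributes a bounded amount, coming from those two intervals. The other terms are bounded by a constant times the integral of $\Lambda_t$ over the support. This is bounded independently of $T$, because $\Lambda$ is bounded and increasing in $t$.

Removing the mollification, we get $\Lambda_{tg}\in L^2((-\infty,0)\times D)$. Now $\Lambda_{tg}$ is a component of $w_g(u)/u-w_g'(u)$ at $u=e^t$. So, for almost every $g$,
$$\frac1r\int_0^r\Big\|w_g'-\frac{w_g}u\Big\|^2du\le\int_0^r\Big\|w_g'-\frac{w_g}u\Big\|^2\frac{du}u\longrightarrow0.$$
The same holds for $u<0$. Since $w_g(u)/u\to0$ and $J^2-1=\|w_g'\|^2$, we again have $\mathcal E(r,g)\to0$.

In both cases, Theorem 3.1(ii) and (3.4) give, for $\varphi\in C_c(\mathbb R^n)$,
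$$\int_{r^{-1}M_g}\varphi\,d\mathcal H^m=\int_{\mathcal U}\varphi\big(u+r^{-1}w_g(ru)\big)J(ru)\,du\longrightarrow\int_{\mathcal U}\varphi\,du.$$

(iii) For small $u$ and $w\in W(u,g)$, the local Lipschitz property of $f$ and (3.4) give $f(u)\le f(u+w)+c\|w\|\le c'L(u,g)$. Hence $\varepsilon(r)=O(r)$. □

## 4. Averaging over directions

### 4.1. Almost every scalar product

Let $dV$ be the invariant probability measure on the $k$-dimensional subspaces of the space under consideration. In the setting of §2.2, all the $|u_I|$ then have the same law; let $\tau$ be a random variable with this law. Since $\sum u_I^2=1$, we have $\mathbb E\tau^2=\binom nm^{-1}$.

The variable $\tau^2$ has Wilks' distribution: it is a product of independent variables with laws $\mathrm{Beta}(i/2,m/2)$, $i=1,\dots,k$ (see [14]). The square root of the first factor has bounded density near 0. The square roots of the other factors have integrable reciprocals. Hence

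$$\mathbb P(\tau<s)\le cs.\tag{4.1}$$

**Lemma 4.1.** *Let $X,Y$ satisfy (2.2), and let $\psi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. Then*

$$\int a\,\psi(b/a)\,dV\le\Big(\sum_I\lambda_I\Big)\,\mathbb E\big[\tau^2\psi(1/\tau)\big].$$

*Equality holds if $\psi$ is constant, or if at most one $\lambda_I$ is nonzero.*

*Proof.* Almost surely no $u_I$ vanishes. If $a>0$, the triangle inequality gives
$$\frac ba\le\sum_I\frac{\lambda_Iu_I^2}a\cdot\frac1{|u_I|},$$
and the right-hand side is a convex combination of the numbers $1/|u_I|$. By Jensen's inequality, $a\,\psi(b/a)\le\sum_I\lambda_Iu_I^2\,\psi(1/|u_I|)$, with equality in the stated cases. Now integrate. □

The function $\psi(s)=(2s/\sigma-1)_+$ is at least 1 for $s>\sigma$, and (4.1) gives

$$\mathbb E\big[\tau^2\psi(1/\tau)\big]\le\frac4{\sigma^2}\,\mathbb P(\tau<2/\sigma)\le c\,\sigma^{-3}.\tag{4.2}$$

This is the source of the exponent 3.

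**Theorem 4.2.** *Assume (1.2). For almost every complement $V$ of $\mathcal U$ and almost every $g\in G_V$, we have $J\in L^\alpha_{\rm loc}$ and $w_g\in W^{1,\alpha}_{\rm loc}$ for all $1\le\alpha<3$. If $m=1$, these valleys are locally Hölder graphs of every exponent below $2/3$.*

*Proof.* Fix a compact set $\mathcal O$ of complements, a compact set $D\subset G$, and $R>0$. Let $E_V:=\{u\in V^\perp:\|u\|\le R\}\times P_VD$. The constants in (2.1) are uniform for $V\in\mathcal O$, so the corresponding sets $\Phi^{-1}(E_V)$ all lie in one ball. By (3.3), Lemma 4.1 and (4.2),
$$\int_{\mathcal O}\big|\{(u,g)\in E_V:J>\sigma\}\big|\,dV\le c\,\sigma^{-3}.$$
Thus $\int_{\mathcal O}\iint_{E_V}J^\alpha<\infty$ for $\alpha<3$. Exhaust by countably many choices of $\mathcal O,D,R,\alpha$, and apply Theorem 3.1 and Remark 3.2. □

### 4.2. Shadow boundaries

For convex bodies the constants become exact. Let $K\subset\mathbb R^{n+1}$ be compact and convex, with nonempty interior, and let $n=m+k$ with $m,k\ge1$. For a $k$-dimensional subspace $V$, the *outline* $O_V$ is the relative boundary of $P_{V^\perp}K$. The *shadow boundary* is $S_V:=K\cap(O_V+V)$. We write $\operatorname{mean}$ for the average over pairs $(V,o)$ with $o\in O_V$, with respect to $d\mathcal H^m(o)\,dV$.

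**Theorem 4.3.** *For almost every $V$ there is a function $J\ge1$ on $O_V$ such that*
$$\mathcal H^m\big(S_V\cap(A+V)\big)=\int_AJ\,d\mathcal H^m\quad\text{for all Borel sets }A\subset O_V.$$
*For every convex nondecreasing $\psi:[0,\infty)\to[0,\infty)$,*

$$\operatorname{mean}\psi(J)\le\binom nm\,\mathbb E\big[\tau^2\psi(1/\tau)\big],\tag{4.3}$$

*with equality for every polytope. In particular,*
$$\operatorname{mean}J\le\binom nm\mathbb E\tau,\qquad\operatorname{mean}J^2\le\binom nm,\qquad\operatorname{mean}J^\alpha<\infty\quad(1\le\alpha<3).$$

*Proof.* Let $p$ now be the metric projection onto $K$, and let $q(z)=z-p(z)$. The set $\Sigma:=\{z:\operatorname{dist}(z,K)=1\}$ is a $C^{1,1}$ hypersurface with unit normal $q$. At almost every $z\in\Sigma$, the tangential derivatives $X,Y$ of $p,q$ satisfy (2.2) on $q(z)^\perp$. So $a,b,j$ are defined for $V\subset q(z)^\perp$.

Put $N_V:=\{z\in\Sigma:q(z)\perp V\}$, so that $S_V=p(N_V)$. We claim that, for Borel functions $h(z,V)\ge0$,

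$$\int\!\!\int_{N_V}h\,d\mathcal H^m\,dV=c_{n,k}\int_\Sigma\int_{V\subset q(z)^\perp}h\,j\,dV\,d\mathcal H^n(z).\tag{4.4}$$

This is a formula of Kac-Rice type. To prove it, we may partition $\Sigma$ and assume that $h$ vanishes unless one coordinate of $q$, say $q_{n+1}$, is bounded away from 0. Realize $V$ as the row space of a standard Gaussian $k\times(n+1)$ matrix $\Gamma=(\Gamma',-g)$, where $-g$ is the last column. Then $N_V$ is locally the level set at $g$ of
$$z\mapsto\Gamma'(q_1,\dots,q_n)^T/q_{n+1},$$
whose derivative on that level set is $\Gamma Y/q_{n+1}$.

Apply the coarea formula in $g$, and then integrate in $\Gamma'$. For fixed $z$, the measure $|q_{n+1}|^{-k}d\Gamma'$ is Lebesgue measure on the space $\{\Gamma:\Gamma q(z)=0\}$. On this space the Jacobian of $\Gamma Y$ is $\det(\Gamma\Gamma^T)^{1/2}j$. Under the Gaussian weight, the first factor is independent of the row space, which is uniformly distributed in $q(z)^\perp$. This proves (4.4).

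The same argument shows that, for almost every $V$, the set $N_V$ is countably $\mathcal H^m$-rectifiable and has finite measure. At almost all of its points, $j>0$ and the tangent space is the kernel of $P_VY$ in $q^\perp$. By Lemma 2.1, the maps $p$ and $P_{V^\perp}p$ have Jacobians $b/j$ and $a/j$ on $N_V$. Their fibres are connected, because the sets $K\cap(o+V)$ are convex and the normal cones of $K$ are pointed. Their multiplicities are therefore 1 almost everywhere.

As in Theorem 3.1, the area formula and Lemma 2.1(iii) now give the first assertion, with $J=b/a$. By (4.4),

$$\int\!\!\int_{O_V}\psi(J)\,d\mathcal H^m\,dV=c_{n,k}\int_\Sigma\int_{V\subset q^\perp}a\,\psi(b/a)\,dV\,d\mathcal H^n.\tag{4.5}$$

Apply Lemma 4.1 to $\psi$ and to the constant 1, and divide. This gives (4.3). For a polytope, $X$ is almost everywhere an orthogonal projection, so at most one $\lambda_I$ is nonzero and equality holds. The last assertion follows from (4.1). □

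In three dimensions, the deficit in the bound on $J^2$ can be computed.

**Corollary 4.4.** *Let $K\subset\mathbb R^3$ and $k=1$. Let $\mathrm w(K)$ be the mean width of $K$, and let $\kappa$ be its Gauss curvature, defined almost everywhere on $\partial K$. Then*

$$\operatorname{mean}J^2=2-\frac1{2\pi\,\mathrm w(K)}\int_{\partial K}\sqrt\kappa\,d\mathcal H^2.$$

*Proof.* Here $a=\lambda_1\cos^2\theta+\lambda_2\sin^2\theta$ with $\theta$ uniform, and $b^2/a=\lambda_1+\lambda_2-\lambda_1\lambda_2/a$. The averages of these two quantities in $\theta$ are $(\lambda_1+\lambda_2)/2$ and $\lambda_1+\lambda_2-\sqrt{\lambda_1\lambda_2}$.

The parallel surface at distance $t$ has area $\int_\Sigma\det(X+tY)$. Comparing with Steiner's formula [17] gives $\int_\Sigma(\lambda_1+\lambda_2)=4\pi\,\mathrm w(K)$. Next, $\lambda_1\lambda_2=\det X\det Y$, and $\kappa=\det Y/\det X$ at almost every boundary point $p(z)$. The area formula for $p$ thus gives $\int_\Sigma\sqrt{\lambda_1\lambda_2}=\int_{\partial K}\sqrt\kappa$. Insert these values in (4.5). □

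## 5. Counterexamples

### 5.1. The exponents

A single function shows that both thresholds are exact.

**Theorem 5.1.** *For all $m,k\ge1$ there is a function $f$ satisfying (1.2), with a $\mathcal U$-Hessian for every $g\in G$, such that:*

(i) *for $V=\mathcal V$ and almost every $g$, the map $w_g$ belongs to $W^{1,\alpha}$ on no neighborhood of 0, for any $\alpha>2$;*

(ii) *for almost every $V$ and almost every $g$, the map $w_g$ belongs to $W^{1,3}$ on no neighborhood of 0.*

*Proof.* It suffices to treat $m=1$. Indeed, adding variables on which $f$ does not depend replaces each valley by a cylinder over a valley of the original function.

For $i\ge2$, put $\beta_i:=1/(i\log^2i)$ and $\delta_i:=i^{-3}$. Let $\nu_i\in\mathbb R^{1+k}$ be pairwise nonparallel unit vectors, to be chosen below. Since $\sum\beta_i<\infty$, the function
$$h(y):=\sum_i\beta_i\delta_i\sum_{l\in\mathbb Z,\ |l|\delta_i\le2}\big|\langle\nu_i,y\rangle-l\delta_i\big|$$
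is convex and Lipschitz. On $Q:=\{y=(\xi,g):|\xi|\le1,\ \|g\|\le1\}$, set
$$\phi(y):=\frac{\xi^2}{H(g)}+\epsilon\,\xi^4h(y),\qquad H(g):=2-\|g\|^2.$$
The second differential of the first term, in the direction $(\dot\xi,\dot g)$, is
$$\frac2H\Big(\dot\xi+\frac{2\xi\langle g,\dot g\rangle}H\Big)^2+\frac{2\xi^2}{H^2}\|\dot g\|^2\ \ge\ c\,\xi^2\big(\dot\xi^2+\|\dot g\|^2\big).$$
The distributional Hessian of $\xi^4h$ is at least $-c'\xi^2I$. So $\phi$ is convex on $Q$ for small $\epsilon>0$.

Extend $\phi$ by $+\infty$ and put $f:=\phi^*$. Then $f$ is finite, and $\partial f(0)=\operatorname{Argmin}\phi=Q\cap\{\xi=0\}$. The conjugate of $L(\cdot,g)$ is $\phi(\cdot,g)=\xi^2/H(g)+O(\xi^4)$, so the $\mathcal U$-Hessians exist.

A complement of $\mathcal U$ has the form $V=e^\perp$, where the unit vector $e$ has nonzero first coordinate. For $\bar g\in G$, the corresponding valley is the union of the sets $\partial\phi(\bar g+te)$, $t\in\mathbb R$. Put $s_i:=|\langle\nu_i,e\rangle|$. Suppose that, along some set of indices,

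$$s_i\ge i^{-2}\qquad\text{and}\qquad\sum_i\beta_is_i^{2-\alpha}=\infty.\tag{5.1}$$

We claim that $J^\alpha$ is then not integrable near 0, for almost every $\bar g$.

For almost every $\bar g$, no point of the line $\bar g+\mathbb Re$ lies on two of the hyperplanes $\langle\nu_i,y\rangle=l\delta_i$. Fix a small $t_0>0$. For large $i$ in our index set, the segment $t_0\le t\le2t_0$ crosses at least $t_0s_i/(2\delta_i)$ hyperplanes of the $i$-th family. At each crossing, $\partial\phi$ is a segment parallel to $\nu_i$, of length at least $c\beta_i\delta_i$, with $c$ independent of $i$. Its projection on $\mathbb Re$ has length at least $c\beta_i\delta_is_i$, and $J=1/s_i$ there.

These projections have disjoint interiors, by monotonicity of $\partial\phi$. By (5.1), the integral of $J^\alpha$ over their union is infinite. As $t_0\downarrow0$ they approach 0, because $\partial\phi(\bar g)=\{0\}$. This proves the claim.

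It remains to choose the $\nu_i$. For odd $i$, let $\nu_i$ have first coordinate $1/i$. Then (5.1) holds along the odd indices for $V=\mathcal V$ and every $\alpha>2$, which gives (i).

For even $i$, choose the $\nu_i$ independently and uniformly on the sphere. For fixed $e$, the density of $s_i$ is bounded above and below near 0. By the Borel-Cantelli lemma, almost surely $s_i\ge i^{-2}$ for all large even $i$. Also,
$$\sum_{i\text{ even}}\mathbb E\min\{1,\beta_i/s_i\}\ge c\sum_{i\text{ even}}\frac1{i\log i}=\infty.$$
By the three-series theorem, $\sum_{i\text{ even}}\beta_i/s_i=\infty$ almost surely. Fubini's theorem now provides one choice of the $\nu_i$ for which (5.1) holds with $\alpha=3$ for almost every $e$. This gives (ii). □

### 5.2. Valleys without a tangent space

In the next example, a thin layer of ripples sweeps through all the subgradients infinitely often as $u\to0$.

**Theorem 5.2.** *For all $m\ge2$ and $k\ge1$ there is a function $f$ satisfying (1.2) such that, for every $g\in G$,*
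$$\limsup_{r\downarrow0}\ r^{-m}\,\mathcal H^m\big(\{x\in M_g:\|x\|\le r\}\big)=\infty.$$

*Proof.* We treat $m=2$, $k=1$. For the general case, add $\mathcal U$-variables on which $f$ does not depend, and add to $f$ the norm of the extra $\mathcal V$-variables.

Write $u=e^t(\cos\theta,\sin\theta)$. In the polar frame, the Hessian of a function $e^t\Lambda(t,\theta)$ is $e^{-t}\mathcal M[\Lambda]$, where
$$\mathcal M[\Lambda]:=\begin{pmatrix}\Lambda_t+\Lambda_{tt}&\Lambda_{t\theta}\\\Lambda_{t\theta}&\Lambda+\Lambda_t+\Lambda_{\theta\theta}\end{pmatrix}.$$
Let $\rho(s):=\sqrt{1+s^2}$. Let $\chi\ge0$ be smooth, equal to 1 on $[-2,2]$ and supported in $(-3,3)$. For an integer $N\ge2$, $h:=N^{-2}$ and $|g|\le1$, put
$$R:=\chi(ht)\,h\,\rho\big(g/h-t-\sin N\theta\big),\qquad A:=\big(1-e^{-ht-4}\big)_+.$$

Uniformly in $N$ and $g$, the functions $R$ and $R_{\theta\theta}$ are $O(1)$, while $R_t$ and $R_{tt}$ are $O(h)$, and $R_{t\theta}=O(\sqrt h)$. Hence $\mathcal M[R]\preceq c\operatorname{diag}(h,1)$. On the other hand, $e^tA=(\|u\|-e^{-4}\|u\|^{1-h})_+$ is convex, and $\mathcal M[A]\succeq c'\operatorname{diag}(h,1)$ for $|ht|\le3$. For a constant $c_1$ independent of $N$, the function
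$$\ell_N(u,g):=e^t(c_1A-R)$$
is therefore convex in $u$. It is concave in $g$, vanishes near $u=0$, and satisfies $0\le\ell_N\le c_1\|u\|$.

Take $N_i:=4^i$, and let $r_i$ decrease so fast that the supports of the corresponding functions $R$, dilated by $r_i$, lie in disjoint annuli shrinking to 0. Define
$$L(u,g):=\sum_{i\ge1}2^{-i}r_i\,\ell_{N_i}(u/r_i,g),\qquad f(u,v):=\max_{|g|\le1}\{L(u,g)+gv\}.$$
Then $f$ is convex, and $|v|\le f(u,v)\le|v|+o(\|u\|)$. Thus $G=(-1,1)$. By biconjugation, $L$ is the $\mathcal U$-Lagrangian of $f$, and $w_g=-\partial L/\partial g$.

Fix $g\in G$. Write $t=\log(\|u\|/r_i)$ and $h=N_i^{-2}$. On the annulus $|t-g/h|\le1$,
$$w_g(u)=2^{-i}\|u\|\,\rho'\big(g/h-t-\sin N_i\theta\big),$$
so that $\|Dw_g\|\ge c\,2^i|\cos N_i\theta|$. If $r$ is the outer radius of this annulus, the part of $M_g$ above it has area at least $c\,2^ir^2$ and lies within distance $2r$ of 0. Let $i\to\infty$. □

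## 6. Conclusion

The valley of [9] can be thick for a prescribed subgradient. For almost every subgradient, convexity alone makes it a surface.

- For a fixed scalar product, its area element is locally in $L^2$, and in general in no $L^\alpha$ with $\alpha>2$.
- For almost every scalar product, the area element is locally in $L^\alpha$ for all $\alpha<3$, and in general not in $L^3$.
- Its tangent space at $\bar p$ is $\mathcal U$ when $\dim\mathcal U=1$, or when a $\mathcal U$-Hessian exists for one relative interior subgradient. Some assumption is needed when $\dim\mathcal U\ge2$.

Both exponents come from the formula $\omega=\sum\lambda_Iu_Id_I$. It expresses the tangent plane of a valley as a mixture of those that polyhedral functions would produce, which is also why polytopes are extremal in (4.3).
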